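\documentclass[letterpaper,12pt,onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Sig}{\mathbf{\Sigma}}\newcommand{\Del}{\mathbf{\Delta}}
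\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\huge Worst-Case Excess Rate of Gaussian Test Channels for
Remote Vector Source Coding with Random Mixing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study one link of a wireless acoustic sensor network. A measurement of an $n$-dimensional Gaussian source is encoded under a covariance distortion constraint, and the receiving node uses its own measurement as side information. For fixed mixing matrices, a Gaussian test channel followed by binning is known to be optimal. We let the receiver's mixing matrix be drawn independently for each frame and revealed to the receiver only. We then ask how much rate the best Gaussian test channels, with time sharing, can waste in the worst case over all statistics and distortion matrices. For $n\ge2$ and a receiver signal-to-noise ratio of at most $\gamma$, the answer is $\frac{n-1}{2}\log\gamma+O(n\log\log\gamma)$ per frame as $\gamma\to\infty$. If the encoder's measurement is noise-free, the signal-to-noise ratio is unrestricted, and the optimal rate is at most $\rho$, the answer has order $\min\{\sqrt{n\rho},n\}$, for large $n$ and $\rho\ge n^\alpha$ with any fixed $\alpha>0$. Both lower bounds come from explicit codes acting on single frames.
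\end{abstract}

\section{Introduction}

In a Wireless Acoustic Sensor Network (WASN), each microphone records a filtered and noisy version of the same sound. A node that receives a message from a neighbor therefore already holds a correlated signal, and distributed source coding \cite{WZ,Wyner} can turn this correlation into a saving in rate.

In \cite{Zahedi}, Zahedi et al.\ derived the rate-distortion (RD) function of such a link for vector Gaussian sources, invertible mixing matrices, and a range of covariance distortion constraints. The remaining distortion matrices were treated in \cite{Zahedi2}, and the mean-squared error version in \cite{Tian}. In all three works the optimal scheme is a linear transform, Gaussian quantization noise, and binning, so no code can improve on it within their model. That model, however, keeps the acoustic channels fixed and known. When the receiving microphone moves, the sender no longer knows which parts of the source the receiver hears well. We determine how far the scheme of \cite{Zahedi} can be improved in this situation, even after it has been fully re-optimized for the statistics of the channel.

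Uncertain side information has been studied before. In \cite{Ng}, layered Gaussian codes were optimized for a scalar source whose side information fades slowly. In \cite{Unal}, several vector problems with two possible side informations were solved by Gaussian schemes. In \cite{Zamir}, it was shown that an additive Gaussian test channel loses at most half a bit per sample for a directly observed source under squared error. For Gaussian vectors, the gap between that test channel and reverse water-filling is at most $0.11$ bit per dimension \cite{HOP}. These last two results compare the test channel with an encoder that is better informed, and do not tell whether an uninformed encoder can recover any of the loss. Non-Gaussian coding is known to help in other Gaussian networks \cite{Krithivasan,Abbe}, but we know of no published example for the present problem.

We give such examples, together with converses that match them in the leading term or in order. In Section II, we formulate the problem, with a mixing matrix that is independent from frame to frame. In Section III, we define the excess rate of Gaussian test channels. In Section IV, we show that its worst case grows as $\frac{n-1}{2}\log\gamma$ with the receiver's signal-to-noise ratio (SNR) $\gamma$. In Section V, we show that for a noise-free encoder the worst case obeys a square-root law, at rates that are at least a power of the dimension. Section VI concludes the paper.

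\section{Notation and Problem Formulation}

Logarithms are natural and rates are in nats per frame. We write $\Sig_{\mathbf a|\mathbf b}=E[\Cov(\mathbf a|\mathbf b)]$ for the error covariance of the conditional mean. The determinant is $|\cdot|$, the Euclidean and spectral norms are $\|\cdot\|$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. Markov chains are written with $\leftrightarrow$.

In each frame the source is $\bx\sim\cN(0,\Sig_\bx)$ in $\mathbb R^n$, with $\Sig_\bx\succ0$. The sending and the receiving node measure, respectively:
\begin{equation}\label{model}
\bt=\bA'\bx+\bn',\qquad \by=\bA\bx+\bn .
\end{equation}
Here $\bx,\bn',\bn,\bA$ are independent, $\bn\sim\cN(0,\bI)$, and both mixing matrices are invertible. The vector $\bt$ plays the role of the sufficient statistic in \cite{Zahedi}. We call it \emph{noisy} if $\bn'$ is zero-mean Gaussian with a nonsingular covariance, and \emph{noise-free} if $\bn'=0$.

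The matrix $\bA'$ is fixed, whereas $\bA$ is random. A value of $\bA$ is called a \emph{state}. Both nodes know all distributions, but only the receiver sees the state, so its side information is $Y=(\by,\bA)$. We say that the SNR is at most $\gamma$ if $\bA\Sig_\bx\bA^\top\preceq\gamma\bI$ almost surely. Frames, including their states, are independent and identically distributed.

A code maps $\bt_1,\dots,\bt_N$ to one of at most $e^{NR}$ messages. The receiver forms estimates $\hat\bx_i$ from the message and $Y_1,\dots,Y_N$. The code achieves $(R,\bD)$ if:
\begin{equation}
\frac1N\sum_{i=1}^N E\big[(\bx_i-\hat\bx_i)(\bx_i-\hat\bx_i)^\top\big]\preceq\bD .
\end{equation}
The RD function $R(\bD)$ is the least $R$ for which $(R,\bD)$ is a limit of achievable pairs. We only consider $\bD$ with $R(\bD)<\infty$. An invertible change of coordinates in $\bx$, with the corresponding congruence of $\bD$, changes neither the rates nor the SNR.

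\section{Gaussian Test Channels}

\begin{definition}
A test channel is a random variable $\bu$ with $\bu\leftrightarrow\bt\leftrightarrow(\bx,Y)$. Its rate and distortion are $r(\bu)=I(\bt;\bu|Y)$ and $\Del(\bu)=\Sig_{\bx|\bu,Y}$. It is Gaussian if $\bu=\bB\bt+\bnu$, where $\bB$ is a fixed matrix with any number of rows and $\bnu$ is independent standard Gaussian noise.
\end{definition}

\begin{definition}
Let $\cG$ be the closed convex hull of the pairs $(R,\bD)$ with $R\ge r(\bu)$ and $\bD\succeq\Del(\bu)$ for some Gaussian $\bu$. Let $R_G(\bD)=\inf\{R:(R,\bD)\in\cG\}$. The \emph{excess rate} is $R_G(\bD)-R(\bD)$.
\end{definition}

Any nonsingular coding noise covariance can be absorbed into $\bB$, and the convex hull accounts for time sharing. Thus $R_G$ is the best rate of the scheme of \cite{Zahedi} with ideal binning and a decoder that adapts to the state. For a deterministic $\bA$ the excess rate is zero \cite{Zahedi,Zahedi2}.

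In each state we can write $\bx=\bC\bt+\bC'\by+\boldsymbol{\upsilon}$, where $\boldsymbol{\upsilon}$ is independent of $(\bt,\by,\bu)$ and $\bC$ is invertible, as in \cite{Zahedi}. Therefore:
\begin{equation}\label{split}
\Del(\bu)=\Sig_{\bx|\bt,Y}+E\big[\bC\,\Cov(\bt|\bu,Y)\,\bC^\top\big].
\end{equation}
In our examples $\bD=\Del(\bu)$ for a finite-valued $\bu$. Hence they satisfy $\Sig_{\bx|\bt,Y}\prec\bD\preceq\Sig_{\bx|Y}$, the counterpart of the range considered in \cite{Zahedi}.

The next lemma is the standard converse of \cite{WZ,Wyner}.

\begin{lemma}\label{single}
If a code achieves $(R,\bD)$, then some test channel has $r(\bu)\le R$ and $\Del(\bu)\preceq\bD$.
\end{lemma}

\begin{IEEEproof}
Let $M$ be the message, and let $\bu_i$ consist of $M$ and all $Y_l$ with $l\ne i$. Since frames are independent, $\bu_i$ is a test channel for frame $i$, and:
\[
NR\ge I(\bt^N;M|Y^N)=\sum_i I(\bt_i;\bu_i,\bt^{i-1}|Y_i)\ge\sum_i I(\bt_i;\bu_i|Y_i).
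\]
The estimate $\hat\bx_i$ is a function of $(\bu_i,Y_i)$. Take $\bu=(i,\bu_i)$ with $i$ uniform.
\end{IEEEproof}

The same argument shows that Gaussian test channels acting jointly on several frames do not enlarge $\cG$. Indeed, replace $M$ by the output of such a channel. Given the states of the other frames, $\bu_i$ is then a linear function of $\bt_i$ plus independent Gaussian noise.

To bound $R_G$ from below, we will prove affine inequalities between $r(\bu)$ and $\Del(\bu)$, which extend to all of $\cG$. To bound it from above, we use the cost:
\begin{equation}
J_\bW(\bu)=r(\bu)+\tfrac12\tr\bW\Del(\bu),\qquad \bW\succ0 .
\end{equation}

\begin{lemma}\label{dual}
Let $\psi$ be continuous and nondecreasing. Suppose that for all $\bW\succ0$ and all test channels $\bu$ of finite rate, the infimum of $J_\bW$ over Gaussian test channels is at most $J_\bW(\bu)+\psi(r(\bu))$. Then $R_G(\bD)\le R(\bD)+\psi(R(\bD))$.
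\end{lemma}

\begin{IEEEproof}
Let a code achieve $(R,\bD)$, and assume that $(R+\psi(R),\bD)\notin\cG$. Then some functional $(R',\bD')\mapsto aR'+\frac12\tr\bW\bD'$ is strictly smaller at this point than its infimum over $\cG$. Since $\cG$ is closed upwards, $a\ge0$ and $\bW\succeq0$. Since $R'\ge0$ and $\bD'\succeq0$ on $\cG$, the strict inequality survives a small increase of $a$ and $\bW$. After scaling, we may thus take $a=1$ and $\bW\succ0$. This contradicts the hypothesis for the test channel of Lemma \ref{single}. The claim follows because $\cG$ is closed.
\end{IEEEproof}

\section{Excess Rate for Noisy Measurements}

\begin{theorem}\label{thm1}
For $n\ge2$, let $\Gamma(n,\gamma)$ be the supremum of the excess rate over all models (\ref{model}) with noisy $\bt$ and SNR at most $\gamma$, and over all $\bD$. If $\ell=\frac12\log(\gamma/4)\ge1$, then:
\begin{equation}\label{main1}
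(n-1)\big(\ell-\log(37\ell)-10\big)\le\Gamma(n,\gamma)\le\frac{n-1}{2}\log(1+\gamma)+2n .
\end{equation}
In particular, $\Gamma(n,\gamma)=\frac{n-1}{2}\log\gamma+O(n\log\log\gamma)$ as $\gamma\to\infty$, uniformly in $n$.
\end{theorem}

\subsection{Lower Bound}

We construct a model with $R(\bD)\le(n-1)\log(37\ell)$ and $R_G(\bD)\ge(n-1)(\ell-10)$. The sender can hardly hear one component of the source. The receiver occasionally hears it, masked by one of the other components. To remove the masker, the receiver needs only its least significant digits. A Gaussian test channel cannot convey these without also conveying the leading digits, and it pays for them in all the other frames.

Let $m=n-1$, index the components by $0,\dots,m$, and let $\Sig_\bx=\bI$. Put $a=\sqrt{\gamma/2}$, $q=\ell^{-1/2}$ and $\zeta=\min\{q/(4a),1/(2\ell)\}$. With independent standard Gaussian noises, let:
\begin{equation}
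t_0=\zeta x_0+n_0',\qquad t_i=x_i+\zeta n_i',\qquad y_i=\zeta x_i+n_i,\qquad 1\le i\le m .
\end{equation}
Only $y_0$ depends on the state:
\begin{equation}
y_0=\begin{cases}
\zeta x_0+n_0 & \text{in state $0$, of probability } 1-1/\ell,\\
x_0+ax_i+n_0 & \text{in state $i\ge1$, of probability } 1/(m\ell).
\end{cases}
\end{equation}
Each $\bA$ is triangular and invertible, and $\|\bA\|^2\le1+a^2+\zeta^2\le\gamma$.

Our code is a scalar modulo quantizer, the simplest case of \cite{ZSE}. Let $k_i$ be the integer nearest to $at_i/q$, and let $Q=\lceil36\ell\rceil$. The sender transmits $k_1,\dots,k_m$ modulo $Q$. Let $\bD$ be the distortion of this code under conditional mean decoding. Then $R(\bD)\le m\log(37\ell)$.

To bound $D_{00}$, consider state $i\ge1$ and put $g=x_0+n_0$ and $e=ax_i-qk_i$. We have $\|e\|_4\le q/2+3^{1/4}a\zeta\le q$. The receiver knows $v=y_0-qk_i=g+e$ modulo $qQ$, and $\|v\|_4\le3$. Let $v'$ be the representative of least absolute value. Then $|v'|\le|v|$, and $v'=v$ unless $|v|\ge qQ/2$. Hence $|v-v'|\le4v^2/(qQ)$, which gives $\|v-v'\|_2\le36/(qQ)\le q$. Since $x_0-g/2$ has variance $1/2$ and is independent of $(g,e)$, we get:
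\[
E(x_0-v'/2)^2=\tfrac12+\tfrac14\|g-v'\|_2^2\le\tfrac12+q^2 .
\]
In state $0$ the error is at most $1$. Averaging yields:
\begin{equation}\label{d00}
D_{00}\le1-\frac1{2\ell}+\frac1{\ell^2}.
\end{equation}

Now let $\bu=\bB\bt+\bnu$ be any Gaussian test channel, and let $\bu'$ be $\bu$ with the contribution of $t_0$ subtracted. Note that $(x_0,n_0,n_0')$ is independent of $\bu'$ and all variables with indices $1,\dots,m$, taken jointly. Define:
\[
\beta=\frac1{1+\zeta^2},\qquad
\sigma_i=a^2\Var(x_i|\bu',y_1,\dots,y_m),\qquad
\varphi_i=\frac{\sigma_i}{2+\sigma_i},
\]
and let $\varphi$ be the average of $\varphi_1,\dots,\varphi_m$. Given $y_1,\dots,y_m$, the components $x_1,\dots,x_m$ are independent with variance $\beta$. In state $0$ we therefore have:
\[
I(\bt;\bu|\by)\ge I(\bt;\bu|\by,t_0)\ge I(x_1,\dots,x_m;\bu'|y_1,\dots,y_m)\ge\sum_{i=1}^m\frac12\log\frac{\beta a^2}{\sigma_i}.
\]
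Each term is nonnegative. If $\sigma_i\le1$ it is at least $\ell$, because $\beta a^2\ge\gamma/4$, and otherwise $\varphi_i\ge1/3$. Each term is thus at least $\ell(1-3\varphi_i)$, so that:
\begin{equation}\label{rg1}
r(\bu)\ge m(\ell-1)(1-3\varphi).
\end{equation}

For the distortion, reveal $t_0$ to the receiver. In state $0$, its error on $x_0$ is then $1/(1+2\zeta^2)\ge1-2\zeta^2$. In state $i\ge1$, given everything except $y_0$, the variables $x_0$ and $ax_i+n_0$ are independent with variances $\beta$ and $1+\sigma_i$. The error is then:
\[
\frac{\beta(1+\sigma_i)}{\beta+1+\sigma_i}\ge\beta\,\frac{1+\varphi_i}{2}\ge\frac{1+\varphi_i}{2}-\zeta^2 .
\]
Averaging over the states and using $2\zeta^2\le1/(2\ell^2)$ leads to:
\begin{equation}\label{dg1}
\Del(\bu)_{00}\ge1-\frac1{2\ell}+\frac{\varphi}{2\ell}-\frac1{2\ell^2}.
\end{equation}
Eliminating $\varphi$ between (\ref{rg1}) and (\ref{dg1}) shows that every $(R',\bD')\in\cG$ satisfies:
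\[
R'\ge m(\ell-1)\Big[1-\frac3\ell-6\ell\Big(D'_{00}-1+\frac1{2\ell}\Big)\Big].
\]
Substituting (\ref{d00}) yields $R_G(\bD)\ge m(\ell-1)(1-9/\ell)\ge m(\ell-10)$. This proves the left side of (\ref{main1}).

\subsection{Upper Bound}

Take $\Sig_\bx=\bI$. Let $\bs=E[\bx|\bt]$, which is an invertible linear image of $\bt$. Then $\bx-\bs$ is independent of $\bs$ with covariance $\bV=\Sig_{\bx|\bt}$, and $\Sig_\bs=\bI-\bV$. Let $\bz$ be $\bx$ plus independent $\cN(0,\bI/\gamma)$ noise. By the SNR constraint, we may realize $\by$ as $\bA\bz$ plus further noise of covariance $\bI-\bA\bA^\top/\gamma$. Thus $\bu\leftrightarrow\bs\leftrightarrow\bx\leftrightarrow\bz\leftrightarrow Y$. We begin with the following lemma.

\begin{lemma}\label{gauss}
For every test channel $\bu$ of finite rate there is a Gaussian test channel $\bu_G$ with $\Del(\bu_G)\preceq\Del(\bu)$ and $r(\bu_G)\le r(\bu)+I(\bs;\bz|\bu)+\frac n2\log2$.
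\end{lemma}

\begin{IEEEproof}
Let $\bK=\Sig_{\bs|\bu,\bz}\preceq\Sig_\bs$. The Gaussian entropy bound gives $\frac12\log(|\Sig_\bs|/|\bK|)\le I(\bs;\bu,\bz)<\infty$, so $\bK\succ0$. Put $\bu_G=(\bK^{-1}-\Sig_\bs^{-1})^{1/2}\bs+\bnu$. Then $\Sig_{\bs|\bu_G}=\bK$ and $I(\bs;\bu_G)\le I(\bs;\bu,\bz)$.

In every state, the error covariance of $\bs$ is at most $\bK$ given $(\bu_G,\by)$, and at least $\bK$ given $(\bu,\by)$. By (\ref{split}), $\Del(\bu_G)\preceq\Del(\bu)$.

Since $\bK$ is at most the covariance of $\bz-\bs$, we have $I(\bs;\bz|\bu_G)\le\frac n2\log2$. Therefore:
\begin{align*}
r(\bu_G)&\le I(\bs;\bu_G,\bz)-I(\bs;Y)\\
&\le I(\bs;\bu,\bz)-I(\bs;Y)+\tfrac n2\log2\\
&=r(\bu)+I(\bs;\bz|\bu,Y)+\tfrac n2\log2 .
\end{align*}
Finally, $I(\bs;\bz|\bu,Y)\le I(\bs;\bz,Y|\bu)=I(\bs;\bz|\bu)$.
\end{IEEEproof}

The lemma alone would give the coefficient $n/2$. To save one dimension, fix $\bu$ and $\bW\succ0$. Let $\lambda=\|\bW\|$, let $\bw$ be a corresponding unit eigenvector, and put $\delta=\|\bV\|+1/\gamma$.

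Assume first that $\lambda\delta\ge1$. Let $\xi$ be $\bw^\top\bs$ plus independent $\cN(0,\delta)$ noise, and put $\bu^+=(\bu,\xi)$ and $\eta=\bw^\top\Del(\bu)\bw/\delta$. The error in estimating $\bw^\top\bs$ from $(\bu,Y)$ is at most $2\eta\delta+2\delta$. Hence $r(\bu^+)\le r(\bu)+\frac12\log(3+2\eta)$. On the other hand, $\Del(\bu^+)\preceq\Del(\bu)$, and $\bw^\top\Del(\bu^+)\bw\le E(\bw^\top\bx-\xi)^2\le2\delta$. Since $\bW\succeq\bw\bw^\top/\delta$, we obtain:
\begin{equation}\label{plus}
J_\bW(\bu^+)-J_\bW(\bu)\le\tfrac12\log(3+2\eta)-\tfrac12\max\{\eta-2,0\}\le\tfrac12\log7 .
\end{equation}
The covariance $\bV+\bI/\gamma$ of $\bz-\bs$ has largest eigenvalue $\delta$, and its other eigenvalues are at least $1/\gamma$. It follows that:
\begin{gather*}
I(\bs;\bz)\le\frac{n-1}2\log(1+\gamma)+\frac12\log\frac{1+1/\gamma}{\delta},\\
I(\bs;\xi)=\frac12\log\frac{1-\bw^\top\bV\bw+\delta}{\delta}\ge\frac12\log\frac{1+1/\gamma}{\delta},\qquad
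I(\bs;\xi|\bz)\le\frac12\log2 .
\end{gather*}
Combining these, we have:
\[
I(\bs;\bz|\bu^+)\le I(\bs;\bz|\xi)=I(\bs;\bz)+I(\bs;\xi|\bz)-I(\bs;\xi)\le\frac{n-1}2\log(1+\gamma)+\frac12\log2 .
\]
Lemma \ref{gauss} applied to $\bu^+$, together with (\ref{plus}), gives a Gaussian $\bu_G$ with:
\[
J_\bW(\bu_G)-J_\bW(\bu)\le\frac{n-1}2\log(1+\gamma)+\frac n2\log2+\frac12\log14 .
\]

Assume now that $\lambda\delta<1$, so that $\bV\preceq\bW^{-1}$. Take $\bu_G=\bW^{1/2}\bs+\bnu$. Then $\Del(\bu_G)\preceq\bV+\bW^{-1}\preceq2\bW^{-1}$. Let $\eta_1,\dots,\eta_n$ be the eigenvalues of $\bW\Del(\bu)$. From $\Sig_{\bs|\bu,Y}\preceq2\Del(\bu)+2\bV$ we get:
\[
r(\bu_G)\le r(\bu)+I(\bs;\bu_G|\bu,Y)\le r(\bu)+\frac12\sum_i\log(3+2\eta_i).
\]
Therefore:
\[
J_\bW(\bu_G)-J_\bW(\bu)\le\frac12\sum_i\big[\log(3+2\eta_i)+2-\eta_i\big]\le\frac n2(2+\log3).
\]

In both cases the difference is at most $\frac{n-1}2\log(1+\gamma)+2n$. Lemma \ref{dual} completes the proof of Theorem \ref{thm1}.

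\section{Excess Rate for Noise-Free Measurements}

The previous example relies on a component that the sender cannot hear. We now take $\bt$ noise-free, or equivalently $\bt=\bx$, and put no limit on the SNR.

\begin{theorem}\label{thm2}
Let $\Gamma_0(n,\rho)$ be the supremum of the excess rate over all models (\ref{model}) with noise-free $\bt$, and over all $\bD$ with $R(\bD)\le\rho$. For all $n$ and $\rho$:
\begin{equation}\label{up2}
\Gamma_0(n,\rho)\le\min\big\{\sqrt{n\rho/8},\;n/8\big\}.
\end{equation}
For every $\alpha\in(0,1)$ there are $c_\alpha>0$ and $n_\alpha$ such that, for $n\ge n_\alpha$ and $\rho\ge n^\alpha$:
\begin{equation}\label{low2}
\Gamma_0(n,\rho)\ge c_\alpha\min\big\{\sqrt{n\rho},\;n\big\}.
\end{equation}
The lower bound holds already for a white source and diagonal mixing matrices.
\end{theorem}

Taking $\rho=n^\alpha$ shows that Gaussian test channels can need $c_\alpha n^{(1-\alpha)/2}$ times the optimal rate. An upper bound of order $n$ is known in substance from \cite{Zamir,HOP}, the latter with a better constant. The new parts are the square-root bound and the matching examples.

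\subsection{Lower Bound}

Let $\Sig_\bx=2\bI$ and $\epsilon,\zeta\in(0,1]$. A state is a partition of the components into three sets $\cE,\cF,\cK$, which the receiver hears poorly, fairly and clearly. Put $\mu_j=1$ on $\cE$, $\mu_j=\epsilon$ on $\cF$, and $\mu_j=\zeta$ on $\cK$. Let $\bA$ be diagonal with entries $(1/\mu_j-1/2)^{1/2}$. Given $Y$, the $x_j$ are then independent with variances $\mu_j$. Let $\chi_j=1$ for $j\in\cF$ and $\chi_j=-1$ otherwise.

The sender would like to describe the components in $\cE$, without knowing where they are. The following lemma says that real linear combinations do this badly, because the components in $\cF$ interfere.

\begin{lemma}\label{key}
Assume that $\cF$ and its complement have the same distribution, that $E[\chi_i\chi_j]\le0$ for $i\ne j$, and that $\Pr(j\in\cE)\le\epsilon^2$ for all $j$. Then every $(R,\bD)\in\cG$ satisfies:
\begin{equation}\label{keyeq}
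\tr(\Sig_{\bx|Y}-\bD)\le38\,\epsilon R+n\zeta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The proof is given in the appendix.
\end{IEEEproof}

We now choose the states so that \emph{binary} linear combinations avoid the interference altogether. The idea of playing one field against another comes from index coding \cite{Lubetzky,Blasiak}. Those works concern exact recovery, whereas Lemma \ref{key} also has to rule out approximate recovery.

Fix integers $s\ge3$ and $d\ge1$, put $L=sd$, and assume $2^L\le n$. Define:
\begin{equation}
k=\binom{L-1}{d-1}=\frac1s\binom Ld,\qquad p=p_d=\frac{k}{2^L},\qquad\epsilon=\sqrt p .
\end{equation}
Form $\lfloor n/2^L\rfloor$ disjoint groups of components, each indexed by $j\in\mathbb F_2^L$. Independently for each group, draw a uniform affine bijection $g=(g_1,\dots,g_L)$ of $\mathbb F_2^L$. Put $j$ in $\cF$ if $g_L(j)=0$. Put $j$ in $\cE$ if $g_L(j)=1$ and $g(j)$ has Hamming weight $d$. Put the rest of the group in $\cK$. Components outside the groups go to $\cF$ or $\cK$ by independent fair coins.

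Each group has $k$ elements in $\cE$, and $g(j)$ is uniform, so $\Pr(j\in\cE)\le p$. Adding $1$ to every $g_L$ and reversing the coins exchanges $\cF$ with its complement. For distinct $i,j$ in one group, $(g(i),g(j))$ is a uniform pair of distinct points, so $E[\chi_i\chi_j]=-1/(2^L-1)$. All other pairs are uncorrelated. Thus Lemma \ref{key} applies.

Let $c_j=1$ if $x_j>0$ and $c_j=0$ otherwise. For each group, the sender transmits the parity $\sum_jf(j)c_j$ modulo $2$ for every multilinear monomial $f$ of degree at most $d$. This is the syndrome of the sign pattern in a Reed--Muller code. Since $L\ge3d$, it has $\sum_{i\le d}\binom Li\le2\binom Ld=2sk$ bits. Let $\bD$ be the distortion of this code under conditional mean decoding. Then:
\begin{equation}\label{rm}
R(\bD)\le2snp .
\end{equation}

By linearity, the receiver knows the parity for every polynomial of degree at most $d$. For $i\in\cE$, it uses:
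\[
f_i(j)=\prod_{l:\,g_l(i)=1}g_l(j).
\]
This polynomial has degree at most $d$, and $f_i(i)=1$. It vanishes on $\cF$, since $g_L$ is one of its factors. It also vanishes on the other elements of $\cE$ in the group, since no vector of weight $d$ covers a different one. Hence $c_i$ is determined by the message and the signs on $\cK$.

The receiver guesses the signs on $\cK$ from $\by$. As $\zeta\to0$, all guesses are right with probability tending to $1$. For $i\in\cE$, the error $e_i=x_i-E[x_i|Y]$ has variance $1$ and $E[e_i|x_i]=x_i/2$, so $E[e_i\,\mathrm{sgn}(x_i)]=\pi^{-1/2}$. Adding $\pi^{-1/2}$ times the decoded sign to $E[x_i|Y]$ therefore gives an error tending to $1-1/\pi<3/4$. There are finitely many states, so for a sufficiently small $\zeta\le p/16$ we have:
\[
\tr(\Sig_{\bx|Y}-\bD)\ge\frac k4\Big\lfloor\frac n{2^L}\Big\rfloor\ge\frac{np}8 .
\]
Substituting this in (\ref{keyeq}) yields:
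\begin{equation}\label{rg2}
R_G(\bD)\ge\frac{n\sqrt p}{608}.
\end{equation}

It remains to choose $s$ and $d$. As $\Gamma_0$ is nondecreasing in $\rho$, we may assume $n^\alpha\le\rho\le n$. Fix $s\ge3$ with $es\le2^{\alpha s/2}$. From $\binom{sd}{d}\le(es)^d$ we get $p_d\le2^{-(1-\alpha/2)L}$. Put $\kappa=(2432s)^{-2}$, and let $d$ be least with $p_d\le\kappa\rho/n$. Since $p_1=2^{-s}$ and $p_{d+1}\ge2^{-s}p_d$, we have $p\ge2^{-s}\kappa\rho/n$. Therefore:
\[
2^L\le p^{-1/(1-\alpha/2)}\le\big(2^sn^{1-\alpha}/\kappa\big)^{1/(1-\alpha/2)},
\]
which is at most $n$ for large $n$, as the construction requires. By (\ref{rm}), $R(\bD)\le\rho$ and also $R(\bD)\le n\sqrt p/1216$. By (\ref{rg2}), the excess rate is at least $n\sqrt p/1216\ge c_\alpha\sqrt{n\rho}$. This proves (\ref{low2}).

\subsection{Upper Bound}

Fix a test channel $\bu$ and $\bW\succ0$, and change coordinates so that $\bW=\bI$. As in \cite{Zamir}, we use the additive test channel $\bu_G=\sqrt\theta\,\bx+\bnu$, but we adapt $\theta>0$ to the rate.

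In a given state, let $\mu_i$ be the eigenvalues of $\Cov(\bx|Y)$, and let $\delta_i\le\mu_i$ be the mean-squared errors given $(\bu,\by)$ along the corresponding eigenvectors. These components of $\bx$ are independent given $\by$, so in this state:
\begin{equation}\label{slb}
I(\bx;\bu|\by)\ge\sum_i\frac12\log\frac{\mu_i}{\delta_i}.
\end{equation}
The cost of $\bu_G$ in this state is $\frac12\sum_iF(\mu_i)$, where:
\[
F(\mu)=\log(1+\theta\mu)+\frac{\mu}{1+\theta\mu}.
\]
Writing $v=\theta\mu/(1+\theta\mu)$, we have $\mu F'(\mu)=v+v(1-v)/\theta\le(1+\theta)^2/(4\theta)$. Writing $z=1+\theta\delta$ and using $(z-1)^2/z\ge\log^2z$, we also have:
\[
F(\delta)-\delta=\log z-\frac{(z-1)^2}{\theta z}\le\frac\theta4 .
\]
Hence $F(\mu_i)\le\delta_i+\frac\theta4+\frac{(1+\theta)^2}{4\theta}\log\frac{\mu_i}{\delta_i}$. Summing over $i$, using (\ref{slb}), and averaging over the states leads to:
\[
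J_\bI(\bu_G)\le J_\bI(\bu)+\frac{n\theta}8+\frac{(1-\theta)^2}{4\theta}\,r,\qquad r=r(\bu).
\]
The infimum of the last two terms over $\theta$ is $\frac12\big(\sqrt{r^2+nr/2}-r\big)$, which is at most $\min\{\sqrt{nr/8},n/8\}$. Lemma \ref{dual} gives (\ref{up2}) and completes the proof of Theorem \ref{thm2}.

\section{Conclusions, Discussions, and Future Work}

We showed that the optimality of Gaussian test channels established in \cite{Zahedi} can fail by a wide margin when the receiver's mixing matrix varies independently between frames and is hidden from the sender. For a noisy measurement, the worst-case loss is $\frac{n-1}{2}\log\gamma$ to first order, so it is unbounded already in two dimensions. For a noise-free measurement, it has order $\min\{\sqrt{n\rho},n\}$ for large $n$ and $\rho\ge n^\alpha$.

These are worst-case statements. Our channels are constructed rather than measured, the constants in the lower bounds are not optimized, and we do not give a formula for $R(\bD)$. We leave open the second-order term in Theorem \ref{thm1}, the order of $\Gamma_0(n,\rho)$ for $\rho=n^{o(1)}$, and the size of the loss for the slowly varying responses of real rooms.

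\appendix

We prove Lemma \ref{key}. Since (\ref{keyeq}) is affine, it suffices to treat one Gaussian test channel $\bu=\bB\bx+\bnu$, with $R=r(\bu)$ and $\bD=\Del(\bu)$. Let $\bb_j$ be the columns of $\bB$. For a set $\cS$ of components, define:
\[
\bG_\cS=\bI+\epsilon\sum_{j\in\cS}\bb_j\bb_j^\top ,
\]
and let $\Lambda=\log|\bG_{\{1,\dots,n\}}|$. We have $R=\frac12E\log|\bI+\sum_j\mu_j\bb_j\bb_j^\top|\ge\frac12E\log|\bG_\cF|$. Fischer's determinant inequality gives $\Lambda\le\log|\bG_\cF|+\log|\bG_{\cF^c}|$, and the two terms have the same mean. Therefore:
\begin{equation}\label{lam}
\Lambda\le4R .
\end{equation}

We first remove the components with large leverage scores, a device related to \cite{Cohen}. Start with $\cS=\{1,\dots,n\}$ and put $\tau_j=\epsilon\,\bb_j^\top\bG_\cS^{-1}\bb_j$. As long as some $j\in\cS$ has $\tau_j>\epsilon$, delete it from $\cS$ and recompute the scores. A deletion multiplies $|\bG_\cS|$ by $1-\tau_j\le e^{-\epsilon}$, and $|\bG_\cS|\ge1$. Hence at most $\Lambda/\epsilon$ components are deleted. The final set $\cS$ does not depend on the state, and satisfies:
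\begin{equation}\label{lev}
\tau_j\le\epsilon\ \ (j\in\cS),\qquad
\sum_{j\in\cS}\tau_j=\tr(\bI-\bG_\cS^{-1})\le\log|\bG_\cS|\le\Lambda .
\end{equation}

In a given state, let $\delta_j=\Var(x_j|\bu,\by)$, and call $\mu_j-\delta_j$ the gain of component $j$. The left side of (\ref{keyeq}) is the expected total gain, which we bound in four parts.

The gain on $\cK$ is at most $n\zeta$. On $\cF$ we have $\epsilon-\delta_j\le\epsilon\log(\epsilon/\delta_j)$, so by (\ref{slb}) the expected gain there is at most $2\epsilon R$. The expected gain on $\cE\setminus\cS$ is at most the expected size of this set, which is at most $\epsilon^2\cdot\Lambda/\epsilon=\epsilon\Lambda$.

The last part is $\cE\cap\cS$. Put $\bw_j=\sqrt\epsilon\,\bG_\cS^{-1/2}\bb_j$, so that $\|\bw_j\|^2=\tau_j$ and $\sum_{j\in\cS}\bw_j\bw_j^\top=\bI-\bG_\cS^{-1}$. With $\bZ=\sum_{j\in\cS}\chi_j\bw_j\bw_j^\top$, we have:
\[
\bH:=\bG_\cS^{-1/2}\bG_{\cF\cap\cS}\,\bG_\cS^{-1/2}
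=\tfrac12\big(\bI+\bG_\cS^{-1}+\bZ\big)\succeq\tfrac12(\bI+\bZ).
\]
Let $h$ be the number of eigenvalues of $\bH$ below $1/4$. Then $\bZ$ has at least $h$ eigenvalues below $-1/2$, so $h\le4\tr\bZ^2$. The assumption on the $\chi_j$ and (\ref{lev}) give:
\begin{equation}\label{rank}
E[h]\le4\sum_{i,j\in\cS}E[\chi_i\chi_j]\,(\bw_i^\top\bw_j)^2\le4\sum_{j\in\cS}\tau_j^2\le4\epsilon\Lambda .
\end{equation}

Reveal to the receiver all components outside $(\cE\cup\cF)\cap\cS$, which can only increase the gains. Given $\by$, the components in $\cE\cap\cS$ have covariance $\bI$, and they are now observed through their columns $\bb_j$ in independent noise of covariance $\bG_{\cF\cap\cS}$. Their error covariance is $(\bI+\bX)^{-1}$, where:
\[
X_{ij}=\bb_i^\top\bG_{\cF\cap\cS}^{-1}\bb_j=\epsilon^{-1}\bw_i^\top\bH^{-1}\bw_j,\qquad i,j\in\cE\cap\cS .
\]
Each eigenvalue $\lambda$ of $\bX$ contributes $\lambda/(1+\lambda)\le\min\{1,\lambda\}$ to the gain. The matrix $\bH^{-1}$ is at most $4\bI$ plus a positive semidefinite matrix of rank $h$. Thus $\bX$ is at most $4/\epsilon$ times the Gram matrix of the $\bw_j$, plus a positive semidefinite matrix of rank at most $h$. By Weyl's inequalities, the gain on $\cE\cap\cS$ is at most:
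\[
h+\frac4\epsilon\sum_{j\in\cE\cap\cS}\tau_j .
\]
By (\ref{lev}), (\ref{rank}) and $\Pr(j\in\cE)\le\epsilon^2$, its expectation is at most $8\epsilon\Lambda$.

The four parts add up to at most $n\zeta+2\epsilon R+9\epsilon\Lambda$. Substituting (\ref{lam}) yields (\ref{keyeq}).

\end{document}
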